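\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float,booktabs}
\usepackage{hyperref}
\algtext*{EndWhile}
\algtext*{EndIf}
\algtext*{EndFor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\OPT}{\mathit{Opt}}
\newcommand{\eps}{\varepsilon}

\title{Improved approximation algorithms for MAXSPACE\\ with release dates and deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
An instance of MAXSPACE-R consists of $K$ slots of equal capacity and $n$ ads, where ad $A_i$ has a size $s_i$, a frequency $w_i$ and a release date $r_i$. An accepted ad takes space $s_i$ in $w_i$ distinct slots, none earlier than $r_i$, and the occupied space is to be maximized. Da Silva, Pedrosa and Schouery gave a $1/9$-approximation when $K$ is polynomially bounded. Under the same assumption, and for every fixed $\eps>0$, we give a $(1/2-\eps)$-approximation in polynomial time and a $(1-\eps)$-approximation in quasi-polynomial time. Still for polynomially bounded $K$, we obtain in polynomial time the ratio $1/8-\eps$ when ads also have deadlines, and the ratio $1/225-\eps$ when they have deadlines and arbitrary values (MAXSPACE-RDV). To our knowledge, the latter is the first constant ratio for MAXSPACE-RDV that needs neither a constant number of slots nor a restriction on the time windows. All the algorithms are deterministic.

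\medskip
\noindent\textbf{keywords:} Approximation Algorithm, QPTAS, Advertisement Placement, Release Dates, MAXSPACE.

\section{Introduction}

A web page that sells advertising has a banner of limited size whose contents change over time. An advertiser buys a given amount of space for a given number of periods and pays only if the whole order is delivered. The publisher has to decide which orders to accept and when to display them.

This setting was formalized by Adler, Gibbons and Matias~\cite{adler}. There are \emph{slots} $B_1,\dots,B_K$, whose capacity we scale to $1$, and a set $\cala=\{A_1,\dots,A_n\}$ of ads. Ad $A_i$ has a rational \emph{size} $s_i\in(0,1]$ and a positive integer \emph{frequency} $w_i$. A schedule accepts some ads and puts a \emph{copy} of each accepted ad $A_i$ in $w_i$ distinct slots. For a set $X$ of ads, let $f(X)=\sum_{A_i\in X}s_i$. A schedule $S$ is \emph{feasible} if the \emph{fullness} $f(B_j)$ of every slot is at most $1$. MAXSPACE asks for a feasible schedule maximizing $f(S)=\sum_j f(B_j)$. It is strongly NP-hard~\cite{adler,dawande}.

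Da Silva, Pedrosa and Schouery~\cite{sps} study variants in which campaigns have dates. In MAXSPACE-RDV, ad $A_i$ may use only the slots in its \emph{window} $W_i=[r_i,d_i]$, given by a \emph{release date} and a \emph{deadline}. (All intervals of slots are sets of integers, and $w_i\le|W_i|$.) Each copy has a \emph{value} $v_i\ge0$, so accepting $A_i$ earns the \emph{profit} $p_i=v_iw_i$, and the total profit $p(S)$ is to be maximized. Omitting the letter D from the name means that $d_i=K$ for all ads, and omitting V means that $v_i=s_i$. This defines MAXSPACE-R, MAXSPACE-RV and MAXSPACE-RD.

A schedule lists the contents of $K$ slots. Hence, as in~\cite{sps}, we assume throughout that $K$ is polynomially bounded in the input size.

\subsection{Previous Works}

Without release dates and deadlines, Dawande, Kumar and Sriskandarajah~\cite{dawande} obtained the ratio $\frac14+\frac1{4K}$, and Freund and Naor~\cite{fn} improved it to $1/3-\eps$. G\'alvez, Oliva and Verdugo~\cite{gov} reached $1/2-\eps$ for arbitrary values, and $1-\eps$ if the slots may be slightly enlarged.

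The work closest to ours is~\cite{sps}. It gives a $1/9$-approximation for MAXSPACE-R, which is the best ratio we know of for that problem, and a polynomial-time approximation scheme (PTAS) for MAXSPACE-RDV with constant $K$. It leaves open MAXSPACE-RDV with $K$ as part of the input.

MAXSPACE-RDV is also the single-host case of the preemptive resource allocation problem of Sarpatwar, Schieber and Shachnai~\cite{sss}. They obtain a constant ratio if $w_i\le\lambda|W_i|$ for all ads, where $\lambda<1/4$ is a constant, or $\lambda<1$ is a constant and the windows are laminar. Without such slack, their ratio is $\Omega(1/\log n)$ for arbitrary values and $\Omega(1)$ for $v_i=s_i$.

\subsection{Our results}

We prove the following for every fixed $\eps>0$. No algorithm enlarges the slots or uses randomness.

\begin{center}
\begin{tabular}{lllll}
\toprule
Problem & Earlier ratio & Our ratio & Running time & \\
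\midrule
MAXSPACE-R & $1/9$~\cite{sps} & $1/2-\eps$ & polynomial & Theorem~\ref{thm:half}\\
MAXSPACE-R & $1/9$~\cite{sps} & $1-\eps$ & quasi-polynomial & Theorem~\ref{thm:qptas}\\
MAXSPACE-RD & $\Omega(1)$~\cite{sss} & $1/8-\eps$ & polynomial & Theorem~\ref{thm:rdv}\\
MAXSPACE-RDV & $\Omega(1/\log n)$~\cite{sss} & $1/225-\eps$ & polynomial & Theorem~\ref{thm:rdv}\\
\bottomrule
\end{tabular}
\end{center}

The second line is a quasi-polynomial-time approximation scheme (QPTAS). It shows that MAXSPACE-R is not APX-hard unless NP has quasi-polynomial-time algorithms. The scheme also handles arbitrary values, that is, MAXSPACE-RV, provided the ratio between the largest and smallest sizes is at most quasi-polynomial. We do not obtain a PTAS for general MAXSPACE-R.

For the ratio $1/2-\eps$, we split the ads by size and keep the best partial solution, as in~\cite{sps}. We use only two classes and solve each almost optimally. Large ads are merged into constantly many artificial ads, using a shift in time and the linear grouping of Fernandez de la Vega and Lueker~\cite{fl}. Small ads are selected by a linear program, rounded by the grouping technique of Kolliopoulos and Stein~\cite{ks} (see also~\cite{cms}).

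The QPTAS has to handle all sizes together. The difficulty is that a tiny ad may need a copy in a slot that is almost filled by others, and it earns nothing if that copy is missing. We cut the windows into dyadic blocks. We then show that, after deleting ads of small total profit, sizes and numbers of copies can both be rounded \emph{up} to polylogarithmically many combinations per block, without increasing the fullness of any slot. Rounding to few types inside a dyadic dynamic program follows the spirit of the QPTAS of Bansal et al.~\cite{bces} for unsplittable flow.

For MAXSPACE-RDV, we round a linear program by sampling and alteration, a method used for non-preemptive resource allocation in~\cite{cckr}. The new step is a rule that charges each pair of ads with intersecting windows to one of the two, so that every ad receives a bounded charge even when it has no slack.

Sections~\ref{sec:half} and~\ref{sec:qptas} contain the two algorithms for MAXSPACE-R. Section~\ref{sec:rdv} treats deadlines, and Section~\ref{sec:final} lists open questions.

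\section{A $(1/2-\eps)$-approximation for MAXSPACE-R}\label{sec:half}

In this section and the next, we number the slots in reverse order. Ad $A_i$ may then use the slots $[1,e_i]$, where $e_i=K-r_i+1$ is its \emph{horizon}. In particular, moving a copy to a slot of smaller index never violates a horizon. We write $\OPT$ for an optimal schedule of the set of ads under discussion.

In this section we assume, without loss of generality, that $1/\eps$ is an integer and at least $3$. Section~\ref{sec:large} treats large ads, Section~\ref{sec:small} treats small ads, and Section~\ref{sec:comb} combines the two.

\subsection{A PTAS for large ads}\label{sec:large}

Fix $\delta>0$ such that $c=1/\delta$ is an integer, and let $G$ be a set of ads of size greater than $\delta$. A slot holds at most $c$ of them.

A \emph{lane} is a triple $(\sigma,N,e)$, where $\sigma$ is the size of some ad and $N,e\in[1,K]$. We view it as an artificial ad with size $\sigma$, frequency $N$ and horizon $e$. A list of lanes is \emph{feasible} if they can all be scheduled together. An \emph{assignment} sends each ad to at most one lane, so that the ads sent to $(\sigma,N,e)$ have $s_i\le\sigma$ and $e_i\ge e$, and their frequencies sum to at most $N$. An assignment to a feasible list yields a feasible schedule of the assigned ads: the ads of a lane take disjoint subsets of its slots.

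Lemma~\ref{lem:lanes} shows that constantly many lanes suffice, and Lemma~\ref{lem:large} turns this into an algorithm.

\begin{lemma}\label{lem:lanes}
There is a computable constant $q=q(\eps,\delta)$ such that some feasible list of at most $q$ lanes has an assignment of profit at least $(1-2\eps)f(\OPT)$.
\end{lemma}

\begin{proof}
By moving the contents of slots forward over empty slots, we may assume that the nonempty slots of $\OPT$ are $B_1,\dots,B_H$. Then $f(\OPT)\ge\delta H$, and $\OPT$ has at most $cH$ copies. Let $\eta=\eps\delta/3$. Since $6\eta H\le 2\eps f(\OPT)$, it is enough to assign all ads of $\OPT$ except for some with at most $6\eta H$ copies in total.

\emph{Wide and narrow ads.} Define
\[
\alpha_0=1,\qquad \xi_r=\frac{\eta}{c\,2^{c/\alpha_r}},\qquad \alpha_{r+1}=\frac{\eta^2\xi_r}{4c^2}.
\]
These numbers are reciprocals of integers, and $\alpha_r$ decreases with $r$. For some $r<c/\eta$, the ads of $\OPT$ with $\alpha_{r+1}H<w_i\le\alpha_rH$ have at most $\eta H$ copies. Discard them, and write $\alpha=\alpha_r$, $\xi=\xi_r$ and $\beta=\alpha_{r+1}$. A remaining ad is \emph{wide} if $w_i>\alpha H$ and \emph{narrow} if $w_i\le\beta H$.

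There are at most $c/\alpha$ wide ads. Each gets its own lane $(s_i,w_i,e_i)$, which stays in the ad's slots. If there is no narrow ad, we are done. Otherwise $\eta\xi H\ge\beta H\ge1$, so the integers $\Delta=\lceil\xi H\rceil$ and $g=\lceil\eta\xi H\rceil$ satisfy $\Delta\le2\xi H$ and $g\le2\eta\xi H$. A narrow ad has \emph{class} $t$ if $(t-1)\Delta<\min\{e_i,H\}\le t\Delta$. There are at most $1/\xi$ classes.

\emph{Shifting.} Partition $[1,H]$ according to the set of wide ads in each slot. There are at most $2^{c/\alpha}$ parts. In a part $j_1<j_2<\cdots$, erase the narrow copies in the first $\Delta$ slots, and move those of slot $j_a$ to slot $j_{a-\Delta}$ for every $a>\Delta$. No slot overflows, because the slots of a part hold the same wide ads. At most $c\Delta2^{c/\alpha}\le2\eta H$ copies are erased. Every other copy of class $t$ now lies in $[1,(t-1)\Delta]$.

\emph{Grouping.} For each class $t$, list all its copies, erased or not, by non-increasing size, keeping the copies of each ad consecutive. Cut the list into groups of $g$ copies, the last possibly shorter. Over all classes, there are at most $cH/g+1/\xi\le2c/(\eta\xi)$ groups.

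Let $X$ be a group of class $t$ other than the first, let $X^-$ be the preceding group, and let $\sigma$ be the largest size in $X$. Partition the non-erased copies of $X^-$ into at most $c$ nonempty sets, each lying in distinct slots. A set of $N$ copies defines a lane $(\sigma,N,(t-1)\Delta)$, which we schedule in their place. Those copies have size at least $\sigma$, so the list of all lanes is feasible.

Now cut $X$ into consecutive \emph{segments}. Each of these lanes in turn takes as many copies as its frequency, or all that are left. A final \emph{remainder} segment takes the rest. Since $|X|\le|X^-|$, the remainder has at most as many copies as were erased from $X^-$. If all copies of an ad lie in the segment of one lane, assign the ad to that lane. This is a valid assignment.

\emph{The loss.} Count the first group of each class as a single segment. There are then at most $(c+1)\cdot2c/(\eta\xi)\le4c^2/(\eta\xi)$ segments. An unassigned narrow ad lies inside a first group, lies inside a remainder, or crosses the end of a segment. The three cases account for at most
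\[
\frac g\xi\le2\eta H,\qquad 2\eta H,\qquad\text{and}\qquad\frac{4c^2}{\eta\xi}\,\beta H=\eta H
\]
copies, respectively. With the ads discarded at the start, the total is at most $6\eta H$. We used at most $c/\alpha+2c^2/(\eta\xi)$ lanes, and we let $q$ be the maximum of this expression over $r<c/\eta$.
\end{proof}

\begin{algorithm}[H]\small
\caption{Scheduling large ads through lanes.}\label{alg:large}
\begin{algorithmic}[1]
\For{\textbf{each} list of at most $q$ lanes}
  \If{the list is feasible}
    \State compute an assignment of maximum profit and the resulting schedule
  \EndIf
\EndFor
\State \Return the best schedule found
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:large}
For fixed $\eps$ and $\delta$, Algorithm~\ref{alg:large} is a polynomial-time $(1-2\eps)$-approximation for MAXSPACE-R with all sizes greater than $\delta$.
\end{lemma}

\begin{proof}
The ratio follows from Lemma~\ref{lem:lanes}. There are at most $(nK^2+1)^q$ lists, and each is handled by two dynamic programs with at most $(K+1)^q$ states per step.

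The first tests feasibility. It scans the slots and records how many copies of each lane have been placed. At slot $j$, it tries every set of unfinished lanes that have horizons at least $j$ and total size at most $1$. The second finds the best assignment. It scans the ads, records the total frequency assigned to each lane, and tries the at most $q+1$ choices for the current ad.
\end{proof}

\subsection{A $(1-2\eps)$-approximation algorithm for small ads}\label{sec:small}

Let $P$ be a set of ads of size at most $\eps^2$. The \emph{tail} of $A_i$ is the interval $T_i=[e_i-w_i+1,e_i]$ formed by the last $w_i$ slots it may use. Consider the linear program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_{A_i\in P}p_ix_i\ :\ \sum_{A_i\in P}s_i\,\big|T_i\cap[1,t]\big|\,x_i\le(1-2\eps)t\ \text{ for } t=1,\dots,K,\quad 0\le x_i\le1\Big\}.
\end{equation}
For $h\ge0$, let $\sigma_h=\eps^2(1+\eps)^{-h}$ and $P_h=\{A_i\in P:\sigma_{h+1}<s_i\le\sigma_h\}$. Algorithm~\ref{alg:small} rounds a solution of~\eqref{eq:lp} in each set $P_h$, places the chosen ads on their tails, and then repairs the slots that overflow.

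\begin{algorithm}[H]\small
\caption{Scheduling small ads from their tails.}\label{alg:small}
\begin{algorithmic}[1]
\State $x\gets$ an optimal solution of~\eqref{eq:lp}
\For{\textbf{each} nonempty $P_h$}
  \State find a most profitable $P'_h\subseteq P_h$ such that every slot $j$ is in at most $\big\lceil\sum_{A_i\in P_h:\,j\in T_i}x_i\big\rceil$ of its tails\label{ln:tu}
  \State put each $A_i\in P_h'$ in the slots of $T_i$
\EndFor
\For{$t\gets1,\dots,K$}\label{ln:repair}
  \While{$f(B_t)>1$}
    \State find $j<t$ with $f(B_j)\le1-\eps^2$, and move an ad of $B_t\setminus B_j$ from $B_t$ to $B_j$\label{ln:move}
  \EndWhile
\EndFor
\State \Return $B_1,\dots,B_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:small}
Algorithm~\ref{alg:small} is a polynomial-time $(1-2\eps)$-approximation for MAXSPACE-RV with all sizes at most $\eps^2$.
\end{lemma}

\begin{proof}
An accepted ad $A_i$ has at most $\max\{0,e_i-t\}$ copies after slot $t$, so it has at least $|T_i\cap[1,t]|$ copies in $[1,t]$. Thus the incidence vector of the ads of $\OPT$, multiplied by $1-2\eps$, is feasible for~\eqref{eq:lp}.

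The constraint matrix in Line~\ref{ln:tu} has consecutive ones in every column, so it is totally unimodular. The right-hand sides are integers, and $x$ restricted to $P_h$ is a fractional solution. Hence $P'_h$ can be found in polynomial time and has profit at least $\sum_{A_i\in P_h}p_ix_i$. The chosen ads therefore have profit at least $(1-2\eps)p(\OPT)$.

It remains to show that the repair succeeds. We have $\sum_{h\ge0}\sigma_h=\eps(1+\eps)$, and $\sigma_h\le(1+\eps)s_i$ for $A_i\in P_h$. So, just before the loop of Line~\ref{ln:repair},
\[
f(B_j)\le\sum_h\sigma_h\Big(1+\sum_{A_i\in P_h:\,j\in T_i}x_i\Big)\le(1+\eps)\Big(\eps+\sum_{A_i\in P:\,j\in T_i}s_ix_i\Big).
\]
Summing over $j\le t$ and using~\eqref{eq:lp} gives
\begin{equation}\label{eq:prefix}
\sum_{j\le t}f(B_j)\le(1+\eps)(1-\eps)t=(1-\eps^2)t.
\end{equation}
All moves up to the end of iteration $t$ are inside $[1,t]$, so~\eqref{eq:prefix} holds throughout that iteration. If $f(B_t)>1$, it follows that $f(B_j)\le1-\eps^2$ for some $j<t$. As $f(B_t)>f(B_j)$, the set $B_t\setminus B_j$ is nonempty. The move in Line~\ref{ln:move} is thus possible. It respects the horizon and leaves $f(B_j)\le1$. After at most $n$ moves, all of $B_1,\dots,B_t$ have fullness at most $1$.
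\end{proof}

\subsection{A $(1/2-\eps)$-approximation algorithm for the general case}\label{sec:comb}

Let $G=\{A_i:s_i>\eps^2\}$ and $P=\cala\setminus G$. We run Algorithm~\ref{alg:large} on $G$ with $\delta=\eps^2$, run Algorithm~\ref{alg:small} on $P$, and return the better schedule.

\begin{theorem}\label{thm:half}
For every fixed $\eps>0$, MAXSPACE-R with polynomially bounded $K$ has a polynomial-time $(1/2-\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
The restrictions of $\OPT$ to $G$ and to $P$ are feasible, and one of them has fullness at least $f(\OPT)/2$. By Lemmas~\ref{lem:large} and~\ref{lem:small}, the returned schedule has fullness at least $(1-2\eps)f(\OPT)/2$.
\end{proof}

From now on, let $\rho=\max_is_i/\min_is_i$.

\begin{corollary}
MAXSPACE-R with polynomially bounded $K$ has a PTAS when $\rho$ is bounded by a constant.
\end{corollary}

\begin{proof}
Either all sizes are at most $\eps^2$ and Lemma~\ref{lem:small} applies, or all exceed $\delta=\eps^2/\lceil\rho\rceil$ and Lemma~\ref{lem:large} applies.
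\end{proof}

\section{A QPTAS for MAXSPACE-R}\label{sec:qptas}

We allow arbitrary values in this section. Let $\gamma\le1/16$ be the reciprocal of a positive integer, and set
\[
\Lambda=\lceil\log_2(2nK\rho)\rceil,\qquad Q=6\Lambda/\gamma .
\]

For $u\in[1,K]$, let $\nu(u)$ be the largest power of two dividing $u$, and define the \emph{block} $I_u=[u-\nu(u)+1,u]$. Starting with $u=e_i$ and repeatedly replacing $u$ by $u-\nu(u)$, we partition $[1,e_i]$ into blocks, the \emph{blocks of $A_i$}. Each step clears the lowest nonzero bit of $u$, so every block $I_u$ of $A_i$ satisfies
\begin{equation}\label{eq:block}
u\le e_i<u+\nu(u).
\end{equation}

A \emph{ticket} of \emph{type} $(\sigma,y)$ in a block reserves space $\sigma$ in $y$ distinct slots of that block, where $\sigma$ is the size of some ad. A \emph{plan} consists of at most $n$ tickets for each block, a set of accepted ads, and a distribution of tickets to ads, such that:
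\begin{itemize}
\item the total space reserved in each slot, over all blocks, is at most $1$;
\item each ticket is given to at most one ad;
\item each accepted ad $A_i$ gets at most one ticket from each of its blocks and no other ticket. Its tickets all have $\sigma\ge s_i$, and their numbers $y$ sum to at least $w_i$.
\end{itemize}
The blocks of an ad are disjoint, so a plan yields a feasible schedule of its accepted ads. The \emph{width} of a plan is the largest number of ticket types of a block.

Lemma~\ref{lem:plan} shows that some nearly optimal plan has small width, and Lemma~\ref{lem:dp} finds the best plan of a given width. We first need two simple facts. The first is a form of McNaughton's wrap-around rule~\cite{mcn}.

\begin{lemma}\label{lem:deal}
Let integers $0\le c_j\le m$ satisfy $\sum_jc_j=my$. Then there are $m$ sets, each of $y$ distinct slots, such that slot $j$ lies in exactly $c_j$ of them.
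\end{lemma}

\begin{proof}
Write each $j$ down $c_j$ times consecutively, and deal the resulting sequence cyclically to the $m$ sets. No set gets a slot twice, because $c_j\le m$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\mathcal F$ be a family of at most $2nK^2$ sets, each consisting of at least $Q$ ads of $\OPT$. There is a set $Z$ of ads of $\OPT$ with profit at most $8\gamma\,p(\OPT)$ such that $|Z\cap F|\ge2\gamma|F|$ for all $F\in\mathcal F$.
\end{lemma}

\begin{proof}
Put each ad of $\OPT$ in $Z$ independently with probability $4\gamma$. By Markov's inequality, the profit bound fails with probability at most $1/2$. By the Chernoff bound, the condition for $F$ fails with probability at most $e^{-4\gamma|F|/8}\le e^{-3\Lambda}\le(2nK)^{-3}$. The total failure probability is at most $3/4$.
\end{proof}

\begin{lemma}\label{lem:plan}
There is a plan of width $O(\Lambda^4/\gamma^6)$ and profit at least $(1-16\gamma)p(\OPT)$.
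\end{lemma}

\begin{proof}
Let $B_1,\dots,B_K$ be the slots of $\OPT$. Partition the sizes into $O(\Lambda/\gamma)$ classes, so that sizes in one class differ by a factor of at most $1+\gamma$. Each block $I$ and size class define a \emph{pool} $C$: the ads of $\OPT$ in that class that have $I$ as one of their blocks and have a copy in $I$. We say that their copies in $I$ \emph{belong} to the pool. Every copy of $\OPT$ belongs to exactly one pool.

We will delete two sets $Z_1$ and $Z_2$ of ads and accept the other ads of $\OPT$, the \emph{survivors}. In each pool, every survivor will get one ticket that is large enough for its copies in that pool. In each slot, the tickets of a pool will reserve no more space than the copies belonging to the pool occupied. This produces a plan.

\emph{The first deletion.} A slot $j\in I$ is \emph{crowded} for $C$ if $|C\cap B_j|\ge Q$, and \emph{sparse} for $C$ otherwise. These labels stay fixed. Apply Lemma~\ref{lem:sample} to the sets $C\cap B_j$, over all pools $C$ and their crowded slots $j$. There are at most $nK^2$ such sets. Let $Z_1$ be the result, let $C'=C\setminus Z_1$, and let $\sigma_C$ be the largest size in $C$. For a crowded slot $j$,
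\begin{equation}\label{eq:crowded}
\sigma_C\,|C'\cap B_j|\le(1-2\gamma)\,\sigma_C\,|C\cap B_j|\le(1-2\gamma)(1+\gamma)f(C\cap B_j)\le f(C\cap B_j).
\end{equation}

\emph{The second deletion.} For $A_i\in C'$, let $a_i$ and $b_i$ be its numbers of copies in the crowded and in the sparse slots of $I$. For each pool we form the following lists:
\begin{itemize}
\item the \emph{crowded list}, which contains all of $C'$, by non-increasing $a_i$;
\item for each integer $h\ge0$, a \emph{sparse list}, which contains the ads of $C'$ with $(1+\gamma)^h\le b_i<(1+\gamma)^{h+1}$, by non-increasing size.
\end{itemize}
A pool has $O(\Lambda/\gamma)$ nonempty sparse lists. Cut every list into consecutive groups $X_0,X_1,\dots$ with
\[
|X_0|=Q/\gamma,\qquad|X_1|=2Q,\qquad|X_{g+1}|=\lfloor(1+\gamma)|X_g|\rfloor\quad(g\ge1),
\]
except that the last group may be shorter. From $X_1$ on, complete groups grow by a factor of at least $1+\gamma/2$, so a list has $O(\Lambda/\gamma)$ groups. An ad appears in at most two lists per block, so there are at most $2nK$ groups in all. Let $Z_2$ be given by Lemma~\ref{lem:sample} for the family of all groups with at least $Q$ ads. The survivors have profit at least $(1-16\gamma)p(\OPT)$.

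In each list, the \emph{donors} of $X_1$ are $D_1=X_0\cap Z_2$, and the donors of $X_g$ for $g\ge2$ are $D_g=X_{g-1}$. The donor sets are pairwise disjoint and contain no survivor of $X_0$. For each group $X_g$ with $g\ge1$, the donors precede $X_g$ in the list, $|D_g|\ge2Q$, and $|X_g|\le(1+\gamma)|D_g|$. Let
\[
m_g=\big\lfloor|D_g|/(1+\gamma)\big\rfloor\ge Q.
\]
Then $X_g$ has at most $m_g$ survivors. This is clear if $|X_g|<Q$. Otherwise, their number is at most
\[
(1-2\gamma)|X_g|\le(1-2\gamma)(1+\gamma)|D_g|\le|D_g|/(1+\gamma).
\]

\emph{Distributing the crowded slots.} Consider the crowded list. Survivors in $X_0$ keep their own crowded slots. For $g\ge1$, let $a$ be the largest $a_i$ in $X_g$. Match the survivors of $X_g$ to distinct donors in $D_g$. Each donor occupied at least $a$ crowded slots in $\OPT$, and we give $a$ of them to the matched survivor.

Every survivor $A_i$ gets at least $a_i$ distinct crowded slots. The original slots of each ad of $C'$ are used at most once, so a crowded slot $j$ goes to at most $|C'\cap B_j|$ survivors. The number of slots a survivor gets takes at most $Q/\gamma+O(\Lambda/\gamma)=O(\Lambda/\gamma^2)$ distinct values.

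\emph{Distributing the sparse slots.} Here we also choose a rounded size $\hat s_i$, with $s_i\le\hat s_i\le\sigma_C$, for each survivor of the pool. If $b_i=0$, let $\hat s_i=\sigma_C$ and give $A_i$ no sparse slot. Now consider a sparse list, and let $b$ be the largest $b_i$ in it. Survivors in $X_0$ keep their own sizes and sparse slots. For $g\ge1$, the donors $D_g$ have at least $|D_g|\,b/(1+\gamma)\ge m_gb$ copies in sparse slots. Choose $m_gb$ of these copies. A sparse slot contains fewer than $Q\le m_g$ of them, so Lemma~\ref{lem:deal} arranges them into $m_g$ sets of $b$ distinct slots. Give each survivor $A_i\in X_g$ one of these sets, no set twice, and let $\hat s_i$ be the largest size in $X_g$. No donor in $D_g$ is smaller than $\hat s_i$.

Every survivor $A_i$ gets at least $b_i$ distinct sparse slots. Each of them replaces a different original copy in the same slot, of size at least $\hat s_i$. The pair formed by $\hat s_i$ and the number of sparse slots takes $O(\Lambda/\gamma^2)$ values per list, hence $O(\Lambda^2/\gamma^3)$ values per pool.

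\emph{The tickets.} The ticket of survivor $A_i$ reserves space $\hat s_i$ in all the crowded and sparse slots it got. These are at least $a_i+b_i$ distinct slots of $I$. In every slot $j\in I$, the tickets of the pool reserve at most $f(C\cap B_j)$. For crowded slots this follows from~\eqref{eq:crowded} and $\hat s_i\le\sigma_C$, and for sparse slots from the preceding paragraph. Finally, a pool has $O(\Lambda^3/\gamma^5)$ ticket types, and a block has $O(\Lambda/\gamma)$ pools.
\end{proof}

Call block $I_u$ \emph{active} at time $t$ if $|t-u|<\nu(u)$. A block is active during an interval of time. This interval contains the block itself and, by~\eqref{eq:block}, the horizon of every ad that has this block. Indices $u$ with the same $\nu(u)$ are at least $2\nu(u)$ apart, so at most $1+\log_2K\le\Lambda$ blocks are active at any time.

Algorithm~\ref{alg:dp} describes a plan of width at most $\tau$ as a sequence of choices. A triple $\theta=(\sigma_\theta,y_\theta,m_\theta)$ stands for $m_\theta$ tickets of type $(\sigma_\theta,y_\theta)$. The counter $R_\theta$ records the reservations made for these tickets, and $N_\theta$ records how many were given to ads. A sequence is \emph{valid} if it meets all the stated conditions.

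\begin{algorithm}[H]\small
\caption{The choices that define a plan of width at most $\tau$.}\label{alg:dp}
\begin{algorithmic}[1]
\For{$t\gets1,\dots,K$}
  \For{\textbf{each} block that is active for the first time}
    \State choose at most $\tau$ triples $\theta$ with $\sum_\theta m_\theta\le n$, and set $R_\theta\gets0$, $N_\theta\gets0$
  \EndFor
  \State for the triples of all blocks containing $t$, choose integers $0\le c_\theta\le m_\theta$ with $\sum_\theta\sigma_\theta c_\theta\le1$
  \State add each $c_\theta$ to $R_\theta$, and require $R_\theta=m_\theta y_\theta$ for every triple of $I_t$
  \For{\textbf{each} ad $A_i$ with $e_i=t$}
    \State choose whether to accept $A_i$
    \If{$A_i$ is accepted}
      \State choose at most one triple from each block of $A_i$, each with $\sigma_\theta\ge s_i$ and $N_\theta<m_\theta$
      \State require that their numbers $y_\theta$ sum to at least $w_i$, and add $1$ to their counters $N_\theta$
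    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
A most profitable plan of width at most $\tau$ can be found in time $2^{O(\tau\Lambda^2)}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Every such plan gives a valid sequence, in which $c_\theta$ is the number of tickets of $\theta$ that use slot $t$. Conversely, Lemma~\ref{lem:deal} converts the numbers $c_\theta$ of a valid sequence into $m_\theta$ tickets for each triple. This gives a plan of width at most $\tau$ with the same accepted ads.

The choices available at each step depend only on the triples and counters of the active blocks. A triple with its counters takes $(2nK)^{O(1)}$ values, and at most $\tau\Lambda$ triples are active. Hence there are $2^{O(\tau\Lambda^2)}$ states per step, and the same bound holds for the number of choices at a state. The best valid sequence is a longest path in the acyclic graph of these states, where accepting $A_i$ has length $p_i$.
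\end{proof}

\begin{theorem}\label{thm:qptas}
Let $0<\eps<1$. Up to a factor polynomial in the input size, a $(1-\eps)$-approximation can be computed deterministically
\begin{itemize}
\item[(a)] for MAXSPACE-RV, in time $2^{O(\eps^{-6}\log^6(2nK\rho))}$;
\item[(b)] for MAXSPACE-R with arbitrary sizes, in time $2^{O(\eps^{-6}\log^6(2nK/\eps))}$.
\end{itemize}
In particular, MAXSPACE-R with polynomially bounded $K$ has a QPTAS.
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:plan} and~\ref{lem:dp} with $\gamma=1/\lceil16/\eps\rceil$. For (b), let $s$ be the largest size. Any single ad can be scheduled, so $f(\OPT)\ge s$. Discard the ads of size less than $\eps s/(2nK)$, whose total profit is at most $\eps f(\OPT)/2$. The remaining instance has $\rho\le2nK/\eps$, and we apply (a) to it with $\eps/2$.
\end{proof}

\section{Constant approximations for MAXSPACE-RD and MAXSPACE-RDV}\label{sec:rdv}

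We return to the original numbering of the slots and to windows $W_i=[r_i,d_i]$. In this section, an ad is \emph{large} if $s_i>1/2$ and \emph{small} otherwise.

\subsection{An approximation scheme for large ads}

\begin{lemma}\label{lem:lawler}
MAXSPACE-RDV restricted to large ads has a polynomial-time $(1-\eps)$-approximation.
\end{lemma}

\begin{proof}
A slot holds at most one large ad. The problem is thus to maximize the weight of jobs completed on time on one machine, with preemption, where job $i$ has release time $r_i-1$, deadline $d_i$, length $w_i$ and weight $p_i$. (The earliest-deadline rule schedules any feasible set of jobs and preempts only at integer times.) Lawler~\cite{lawler} solves this problem exactly in time $O(n^3M^2)$ for integer weights of sum $M$. Round each profit down to a multiple of $\eps\max_ip_i/n$. This loses at most $\eps\,p(\OPT)$ and gives $M\le n^2/\eps$ in those units.
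\end{proof}

\subsection{A $1/7$-approximation algorithm for small ads without values}

We use a longest-first greedy rule. Ordering by length is a standard idea for this objective; see Chen, Hassin and Tzur~\cite{cht}, whose work is extended in~\cite{sss}. Scan the ads by non-increasing frequency. If $W_i$ contains $w_i$ consecutive slots, each of fullness at most $1/2$, put $A_i$ in them. Otherwise, reject $A_i$.

\begin{lemma}\label{lem:greedy}
This rule is a $1/7$-approximation for MAXSPACE-RD restricted to small ads.
\end{lemma}

\begin{proof}
The resulting schedule $S$ is feasible because the ads are small. Let $U$ be the union of the windows of the rejected ads. In $\OPT$, the rejected ads occupy space at most $|U|$, and the other ads occupy at most $f(S)$.

For an accepted ad $A_k$, extend its interval of slots by $w_k$ on each side, obtaining an interval $E_k$ of length $3w_k$. Let $j\in W_i$, where $A_i$ was rejected, and take $w_i$ consecutive slots of $W_i$ that include $j$. When $A_i$ was scanned, one of them had fullness greater than $1/2$. Every ad $A_k$ then in that slot has $w_k\ge w_i$, so $j\in E_k$. Thus $\sum_{k:\,j\in E_k}s_k>1/2$ for all $j\in U$. Summing over $U$ gives $|U|/2\le3f(S)$, and so $f(\OPT)\le7f(S)$.
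\end{proof}

\subsection{A $1/224$-approximation algorithm for small ads with values}

Suppose all ads are small, and let $(x,y)$ be an optimal solution of the relaxation
\begin{alignat*}{2}
\text{maximize}\quad&\textstyle\sum_ip_ix_i\\
\text{subject to}\quad&\textstyle\sum_{j\in W_i}y_{ij}=w_ix_i&\qquad&\text{for every ad }A_i,\\
&\textstyle\sum_{i:\,j\in W_i}s_iy_{ij}\le1&&\text{for every slot }j,\\
&0\le y_{ij}\le x_i\le1&&\text{for every ad $A_i$ and } j\in W_i .
\end{alignat*}
Its value is at least $p(\OPT)$. Remove the ads with $x_i=0$, and index the others so that $|W_1|\le|W_2|\le\cdots$. Let $\ell_i=|W_i|-w_i$. For $J\subseteq W_i$, define the \emph{absence} of $A_i$ from $J$ as
\[
\mu_i(J)=\sum_{j\in J}(1-y_{ij}/x_i).
\]
The terms are nonnegative, and $\mu_i(W_i)=\ell_i$.

For each pair $k<i$ with intersecting windows, fix an interval $J_{ki}$ such that $W_k\cap W_i\subseteq J_{ki}\subseteq W_i$ and $|J_{ki}|=|W_k|$. We say that $A_i$ \emph{covers} $A_k$ if $\mu_i(J_{ki})\le|W_k|/2$, and that $A_i$ \emph{avoids} $A_k$ otherwise. A covering pair is charged to the ad with the smaller index, and an avoiding pair to the other ad. Precisely, for all $i$ and $k$, the charge of $A_k$ to $A_i$ is
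\[
c_{ik}=\begin{cases}
s_k&\text{if $A_k$ covers $A_i$},\\
s_kw_k/(\ell_i+1)&\text{if $A_i$ avoids $A_k$},\\
0&\text{otherwise, including when $k=i$.}
\end{cases}
\]
Lemma~\ref{lem:charge} bounds the fractional charge to each ad, and Lemma~\ref{lem:fit} shows that ads with low charges can be scheduled together.

\begin{lemma}\label{lem:charge}
For every $i$, $\sum_kc_{ik}x_k\le14$.
\end{lemma}

\begin{proof}
If $A_k$ covers $A_i$, then $\sum_{j\in J_{ik}}y_{kj}\ge x_k|W_i|/2$. The intervals $J_{ik}$ have length $|W_i|$ and meet $W_i$, so together they contain at most $3|W_i|$ slots. The capacity constraints of these slots give
\[
\sum_{k:\,A_k\text{ covers }A_i}s_kx_k\le6.
\]

Now let $N$ be the set of indices $k$ such that $A_i$ avoids $A_k$, and let $U=\bigcup_{k\in N}W_k$. The capacity constraints give $\sum_{k\in N}s_kw_kx_k\le|U|$, so it suffices to prove $|U|\le8\ell_i$.

The intervals $J_{ki}$ with $k\in N$ contain $U\cap W_i$ in their union. In a minimal subfamily with the same union, each slot lies in at most two intervals. Since $|J_{ki}|<2\mu_i(J_{ki})$ for $k\in N$, summing over this subfamily yields $|U\cap W_i|\le4\mu_i(W_i)=4\ell_i$. Moreover, each $W_k$ with $k\in N$ meets $W_i$ and has length $|J_{ki}|<2\ell_i$. Hence $U$ has at most $2\ell_i$ slots on each side of $W_i$, and $|U|\le8\ell_i$.
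\end{proof}

\begin{lemma}\label{lem:fit}
Let $X$ be a set of indices such that $\sum_{k\in X}c_{ik}\le1/4$ for all $i\in X$. Then a feasible schedule of the ads indexed by $X$ can be built in polynomial time.
\end{lemma}

\begin{proof}
Place these ads by increasing index. When $A_i$ is reached, let $u_i(j)$ be the total size of the ads already in slot $j$ that $A_i$ avoids. Put $A_i$ in the $w_i$ slots of $W_i$ with the smallest $u_i(j)$. For a chosen slot $j$, at least $\ell_i+1$ slots $j'$ have $u_i(j')\ge u_i(j)$, namely $j$ and the unchosen slots of $W_i$. Therefore
\[
u_i(j)\le\frac1{\ell_i+1}\sum_{k\in X:\,A_i\text{ avoids }A_k}s_kw_k .
\]

Fix a slot $B_j$ of the final schedule, and let $F=f(B_j)$. Any two ads in $B_j$ have intersecting windows, so the one with the larger index covers or avoids the other. Thus
\[
\sum_{\substack{A_k,A_i\in B_j\\k<i}}s_ks_i
\le\sum_{A_i\in B_j}s_i\Big(u_i(j)+\sum_{k\in X:\,A_k\text{ covers }A_i}s_k\Big)
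\le\sum_{A_i\in B_j}s_i\sum_{k\in X}c_{ik}\le\frac F4 .
\]
The ads are small, so $\sum_{A_i\in B_j}s_i^2\le F/2$. It follows that $F^2\le F/2+2\cdot F/4=F$, that is, $F\le1$.
\end{proof}

Algorithm~\ref{alg:rdv} selects such a set $X$ with the help of the function
\[
\Phi(z)=\sum_ip_iz_i\Big(1-4\sum_kc_{ik}z_k\Big).
\]

\begin{algorithm}[H]\small
\caption{Scheduling small ads with windows and values.}\label{alg:rdv}
\begin{algorithmic}[1]
\State solve the relaxation, compute the charges, and set $z\gets x/112$
\For{\textbf{each} index $i$}
  \State set $z_i$ to $0$ or $1$, whichever makes $\Phi(z)$ larger
\EndFor
\State $X\gets\{i: z_i=1\text{ and }\sum_kc_{ik}z_k\le1/4\}$
\State \Return the schedule of Lemma~\ref{lem:fit} for $X$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rdv}
Algorithm~\ref{alg:rdv} is a polynomial-time $1/224$-approximation for MAXSPACE-RDV restricted to small ads.
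\end{lemma}

\begin{proof}
All steps take polynomial time, and $X$ satisfies the hypothesis of Lemma~\ref{lem:fit}. By Lemma~\ref{lem:charge}, initially
\[
\Phi(z)\ge\frac1{112}\Big(1-\frac{56}{112}\Big)\sum_ip_ix_i\ge\frac{p(\OPT)}{224}.
\]
Since $c_{ii}=0$, the function $\Phi$ is affine in each coordinate, so the loop never decreases it. For the final $z$, the $i$th term of $\Phi(z)$ is at most $p_i$ if $i\in X$ and at most $0$ otherwise. Hence $\sum_{i\in X}p_i\ge\Phi(z)$.
\end{proof}

\subsection{The general case}

\begin{theorem}\label{thm:rdv}
For every fixed $\eps>0$ and polynomially bounded $K$, there are polynomial-time approximation algorithms with ratio $1/8-\eps$ for MAXSPACE-RD and $1/225-\eps$ for MAXSPACE-RDV.
\end{theorem}

\begin{proof}
Assume $\eps<1$. Schedule the large ads by Lemma~\ref{lem:lawler}. Separately, schedule the small ads by Lemma~\ref{lem:greedy} for MAXSPACE-RD, or by Lemma~\ref{lem:rdv} for MAXSPACE-RDV, and let $a=7$ or $a=224$ accordingly. Return the better schedule $S$. Splitting $\OPT$ into its large and small ads gives
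\[
p(\OPT)\le\frac{p(S)}{1-\eps}+a\,p(S)\le\frac{a+1}{1-\eps}\,p(S).\qedhere
\]
\end{proof}

\section{Final remarks}\label{sec:final}

For polynomially bounded $K$, we raised the approximation ratio of MAXSPACE-R from $1/9$ to $1/2-\eps$ in polynomial time and to $1-\eps$ in quasi-polynomial time. Since the problem is strongly NP-hard, the latter cannot be made exact unless NP has quasi-polynomial-time algorithms.

Whether MAXSPACE-R has a PTAS remains open. The factor $2$ in Theorem~\ref{thm:half} comes only from separating large and small ads. The scheme of Section~\ref{sec:qptas} avoids that separation, but it must remember polylogarithmically many ticket types at once.

For MAXSPACE-RDV with $K$ in the input, the case left open in~\cite{sps}, Theorem~\ref{thm:rdv} gives a constant ratio. We did not optimize this constant, and we do not know the best ratio attainable.

\end{document}
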